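# A Short Proof of the Feedback Capacity Formula of AGN Channels Driven by Unstable ARMA Noise, Above a Sharp Power Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louka, Kourtellaris and Charalambous stated a closed-form feedback capacity for additive Gaussian noise (AGN) channels driven by first-order autoregressive moving average (ARMA) noise with an unstable pole and a known initial state. We derive their formula and their optimal strategy from two applications of Pythagoras' theorem and a pair of linear equations. The proof covers every pole $|c|>1$, every zero $a\ne c$, and every power above an explicit threshold. Its upper bound holds at every block length, also for nonlinear and time-varying inputs. The threshold printed in the original theorem is incorrect, and we show that ours is sharp for their optimization problem. At positive power, feedback improves on IID Gaussian inputs exactly when $ac\neq1$. At sufficiently high power, however, a correlated input attains the same information rate without feedback.

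## I. Introduction

We study the AGN channel
$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\sum_{t=1}^n\mathbf E X_t^2\le\kappa. \tag{I.1}$$
The noise is the ARMA$(a,c)$ process $V_t=cV_{t-1}+W_t-aW_{t-1}$, written in state form as
$$S_{t+1}=cS_t+W_t,\qquad V_t=(c-a)S_t+W_t,\qquad S_1=s. \tag{I.2}$$
The $W_t$ are independent $N(0,K_W)$ variables with $K_W>0$, and both terminals know the number $s$. **Throughout, $|c|>1$ and $a\ne c$.**

Call an input *causal* if it has finite second moments and each $W_t$ is independent of $(X^t,W^{t-1})$. Every feedback code satisfying (I.1) produces such an input. The $n$-finite transmission feedback information ($n$-FTFI) capacity is
$$C_n(\kappa,s)=\sup\big\{H(Y^n|s)-H(V^n|s)\big\}, \tag{I.3}$$
where $H$ is differential entropy and the supremum is over causal inputs satisfying (I.1). The *rate* of an input is the limit of $\frac1n\{H(Y^n|s)-H(V^n|s)\}$. All capacities and rates below are information quantities of this kind.

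This paper has two aims.

1) To prove the main result of Louka, Kourtellaris and Charalambous [1, Theorem II.4] by a short argument from first principles.

2) To find its exact range of validity, since the statement printed in [1] needs correction.

### A. Literature Review

*3) General and stationary noise.* Cover and Pombra [2] expressed Gaussian feedback capacity through entropy differences such as (I.3). Yang, Kavčić and Tatikonda [3] introduced the inputs used below, which add independent Gaussian noise to a multiple of the receiver's state estimation error. Kim [4] and the recent papers [5], [6] treat stationary noise, which excludes (I.2) with $|c|>1$.

*4) Unstable noise.* There are two earlier approaches.

*4.1) Charalambous, Kourtellaris and Loyka* [7], [8] obtained the formula for $a=0$. They characterize the optimal finite-block inputs, pass to the limit using the theory of generalized Riccati equations, and solve the resulting constrained problem with Lagrange multipliers. For general $a$, the proof in [1] is a reference to this method.

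*4.2) Sabag, Kostina and Hassibi* [9] treat state-space noise under detectability and controllability assumptions. They prove that time-invariant inputs are optimal and express capacity as a convex program with two linear matrix inequalities. A closed form still requires solving this program, which they do numerically for unstable autoregressive noise.

*5) Ideas borrowed here.* The substitution $\Gamma=\Lambda K$ comes from Gattami [10] and from [9]. The telescoping term in our upper bound is a storage function in the sense of Willems [11]. Writing the Riccati map as a minimum of affine maps is standard; see, for example, [12]. Section II-D uses classical water-filling [13].

### B. Main Problem: Summary of Results and Comparisons

The theorem of [1] concerns the following problem. We omit the superscript $\infty$ from its variables.

**Problem I.1.** For a triple $(\Lambda,K_Z,K)\in\mathbb R\times[0,\infty)^2$, and with $h=c-a$, put
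$$P=\Lambda^2K+K_Z,\qquad \Psi=(\Lambda+h)^2K+K_Z+K_W, \tag{I.4}$$
$$f(K)=c^2K+K_W-\frac{\big(K_W+c(\Lambda+h)K\big)^2}{(\Lambda+h)^2K+K_Z+K_W}. \tag{I.5}$$
The triple is *admissible* if $P\le\kappa$, the Riccati equation $f(K)=K$ holds, and
$$\Lambda+h\ne0,\qquad\text{and}\qquad K_Z>0\ \text{ or }\ |\Lambda-a|<1. \tag{I.6}$$
Determine $C^\infty(\kappa)=\sup\frac12\log(\Psi/K_W)$ over admissible triples, and find the maximizer.

Conditions (I.6) are the detectability and stabilizability conditions of [1], written out for scalars with $|c|>1$.

We use the notation
$$d=c^2-1,\qquad u=1-ac,\qquad r=-(h+ad)=2a-c-ac^2, \tag{I.7}$$
$$q(x)=x^2+\frac{(c-x)^2}{d}=1+\frac{(1-cx)^2}{d}, \tag{I.8}$$
$$\Psi^*=c^2\kappa+q(a)K_W,\qquad R(\kappa)=\frac12\log\frac{\Psi^*}{K_W}. \tag{I.9}$$
Note that $q(x)\ge1$, with equality only at $x=1/c$. Set
$$D=c^2(r^2+4dh^2)=c^3(a^2c^3-6ac^2+4a+4c^3-3c).$$
Our threshold and that of [1] are, respectively,
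$$\kappa_0=\frac{K_W\big(|u|\sqrt D-ucr\big)}{2c^2d^2},\qquad \kappa_{\min}=\frac{K_W\big(u\sqrt D+ucr\big)}{2c^2d^2}. \tag{I.10}$$

For $\kappa>\kappa_{\min}$ and $(a,c)$ in two subregions A and B of $\{|c|>1\}$, the theorem of [1] asserts that $C^\infty(\kappa)=R(\kappa)$, that the maximizer is (II.18) below, and that feedback increases capacity.

**Remark I.1.** This statement is false as printed. Take $a=0$ and $c=2$, which lie in region A, with $K_W=1$ and $\kappa=1/6$. Then
$$\kappa_{\min}=\frac{\sqrt{13}-1}{18}<\kappa<\frac{\sqrt{13}+1}{18}=\kappa_0,$$
and (II.18) gives the negative variance $K_Z^*=-1/2$. The capacity formula also fails here, by Theorem II.3.

We prove each of the three assertions wherever it is true, with no restriction to regions A and B.

- The capacity formula and the maximizer are correct for all $\kappa>\kappa_0$ (Theorem II.2, the main result).
- The formula is false for $\kappa<\kappa_0$. At $\kappa=\kappa_0>0$ it gives a supremum that is not attained (Theorem II.3).
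- The nonfeedback strategies of Problem I.1 are those with $\Lambda=0$. For $\kappa>0$, feedback improves on them exactly when $ac\ne1$. At high power it does not improve on general nonfeedback inputs (Theorem II.4).

The simplification comes from a change of coordinates. In terms of the power $P$ and one further real parameter $b$, the Riccati equation becomes
$$\Psi=\frac{c^2P+q(a)K_W}{q(b)},$$
which is largest at $P=\kappa$, $b=1/c$. We therefore need no structure theorem for optimal inputs, no general Riccati theory, no multiplier analysis and no convex program. No result of [1] or [7]–[10] is assumed.

## II. Characterization of Feedback Capacity

### A. An Upper Bound on the $n$-FTFI Capacity

Fix a causal input. Let $E_t$, $\widetilde X_t$ and $I_t$ be the errors of the best affine mean-square estimates of $S_t$, $X_t$ and $Y_t$ from $Y^{t-1}$. Denote their variances by $K_t$, $P_t$ and $\Psi_t$. Then $K_1=0$ and $P_t\le\mathbf EX_t^2$.

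**Theorem II.1.** *For every causal input there are real numbers $b_t$ such that*
$$c^2P_t+q(a)K_W-q(b_t)\Psi_t=\frac{c^2h^2}{d}\,(K_{t+1}-K_t). \tag{II.11}$$
*Consequently, $C_n(\kappa,s)\le nR(\kappa)$ for all $n$, $s$ and $\kappa\ge0$.*

*Proof.* By causality, $W_t$ is independent of $(Y^{t-1},\widetilde X_t,E_t)$. Hence $I_t=\widetilde X_t+hE_t+W_t$ and $\Psi_t>0$.

The variable $cE_t+W_t$ is orthogonal to all affine functions of $Y^{t-1}$, and it differs from $S_{t+1}$ by one of them. Its projection onto the affine functions of $Y^t$ is therefore a multiple $M_tI_t$, and the remainder is $E_{t+1}$. This is the first relation below. The second follows by eliminating $E_t$ and setting $b_t=c-hM_t$:
$$cE_t+W_t=M_tI_t+E_{t+1},\qquad c\widetilde X_t+aW_t=b_tI_t-hE_{t+1}. \tag{II.12}$$
Each of the four sides is a sum of two orthogonal terms, so
$$c^2K_t+K_W=M_t^2\Psi_t+K_{t+1},\qquad c^2P_t+a^2K_W=b_t^2\Psi_t+h^2K_{t+1}.$$
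Add $h^2/d$ times the first equation to the second. Since $hM_t=c-b_t$, the first form of $q$ in (I.8) gives (II.11).

Now sum (II.11) over $t$. From $q\ge1$, $K_{n+1}\ge0=K_1$ and (I.1), we get $\sum_{t=1}^n\Psi_t\le n\Psi^*$. The maps $Y^n\mapsto I^n$ and $W^n\mapsto V^n$ are affine and triangular with unit diagonal, so they preserve entropy. Subadditivity, the Gaussian maximum entropy bound and concavity of the logarithm give
$$H(Y^n|s)-H(V^n|s)\le\frac12\sum_{t=1}^n\log\frac{\Psi_t}{K_W}\le nR(\kappa).\qquad\blacksquare$$

### B. Time-Invariant Channel Input Strategies

The strategy $(\Lambda,K_Z)$ transmits $X_t=\Lambda E_t+Z_t$, where the $Z_t$ are IID $N(0,K_Z)$ and independent of the noise. All variables are then jointly Gaussian and $\widetilde X_t=X_t$. The $I_t$ are independent, so the first inequality in the last display is an equality.

Consider one step of this strategy, starting from any error variance $K\ge0$. Let $E,Z,W$ be independent centered Gaussians with variances $K,K_Z,K_W$. Then $X=\Lambda E+Z$ and $I=X+hE+W$ have the variances $P$ and $\Psi$ of (I.4). Let $MI$ be the projection of $cE+W$ onto $I$, and put
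$$b=c-hM,\qquad \Gamma=\Lambda K.$$
The remainder $cE+W-MI$ has variance (I.5). Thus $K_{t+1}=f(K_t)$, and
$$f(K)=\min_{m\in\mathbb R}\Big\{\big(c-m(\Lambda+h)\big)^2K+m^2K_Z+(1-m)^2K_W\Big\}, \tag{II.13}$$
with the minimum at $m=M$. Relations (II.12) hold for this step, so every triple satisfies
$$c^2P+q(a)K_W-q(b)\Psi=\frac{c^2h^2}{d}\big(f(K)-K\big). \tag{II.14}$$
Finally, $\Psi=\mathbf EI^2$ and $M\Psi=\mathbf E[(cE+W)I]=c\Gamma+chK+K_W$ can be rewritten as
$$2h\Gamma+h^2K=\Psi-P-K_W,\qquad h\Gamma+h^2K=\Big(1-\frac bc\Big)\Psi-\frac hcK_W. \tag{II.15}$$
Since $h\neq0$, this linear system for $(\Gamma,K)$ is nonsingular.

By (II.14), every admissible triple satisfies
$$\Psi=\frac{c^2P+q(a)K_W}{q(b)}. \tag{II.16}$$
Together, (II.15) and (II.16) express $\Psi,\Gamma,K$ as continuous functions of $(P,b)$. The next lemma recovers the triple from $(P,b)$.

**Lemma II.1.** *Given $P\in[0,\kappa]$ and $b\in\mathbb R$, define $\Psi,\Gamma,K$ by (II.15) and (II.16). Suppose $K>0$ and $PK\ge\Gamma^2$. Then the triple*
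$$(\Lambda,K_Z,K)=(\Gamma/K,\;P-\Gamma^2/K,\;K)$$
*has these values of $P,b,\Psi$, and it satisfies $f(K)=K$ and $\Lambda+h\ne0$. It is admissible if and only if $PK>\Gamma^2$.*

*Proof.* The triple has the given $P,\Gamma,K$, and through (II.15) these determine first $\Psi$ and then $b$. Hence (II.14) gives $f(K)=K$. If $\Lambda+h=0$, then (II.13) would give $f(K)\ge c^2K>K$, so $\Lambda+h\ne0$. If $K_Z>0$, then (I.6) holds. If $K_Z=0$, taking $m=1$ in (II.13) gives $K\le(a-\Lambda)^2K$, so (I.6) fails. $\blacksquare$

### C. Closed-Form Formulas of Feedback Capacity

**Theorem II.2.** *Let $|c|>1$, $a\ne c$ and $\kappa>\kappa_0$.*

*(a) The value of Problem I.1 is*
$$C^\infty(\kappa)=R(\kappa)=\frac12\log\frac{cK_W(c-2a+a^2c)+c^2\kappa(c^2-1)}{K_W(c^2-1)}. \tag{II.17}$$
*With $g=K_W(2a-c+a^2c^3-2a^2c)+c\kappa(c^2-1)^2$, the unique maximizer is*
$$\begin{gathered}K^*=\frac{g}{c(c^2-1)(a-c)^2},\qquad \Lambda^*=\frac{K_W(a-c)^2(1-ac)}{g},\\ K_Z^*=\kappa-\frac{K_W^2(a-c)^2(1-ac)^2}{c(c^2-1)g}.\end{gathered} \tag{II.18}$$

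*(b) For the strategy $(\Lambda^*,K_Z^*)$, the recursion $K_{t+1}=f(K_t)$ converges to $K^*$ from every $K_1\geq0$. This solution is stabilizing, that is, $F=c-M(\Lambda^*+h)$ satisfies $|F|<1$. For every $s$, the strategy satisfies (I.1) and has rate*
$$R(\kappa)=\lim_{n\to\infty}\tfrac1nC_n(\kappa,s).$$

*Proof.* (a) By (II.16), every admissible triple has $\Psi\le\Psi^*$, with equality exactly when $(P,b)=(\kappa,1/c)$. At that point (II.15) reads
$$2h\Gamma+h^2K=d\kappa+\frac{K_Wu^2}{d},\qquad h\Gamma+h^2K=d\kappa-\frac{K_Wau}{c}.$$
Subtracting, and using $cu+ad=h$, gives the solution
$$\Gamma^*=\frac{K_Wu}{cd},\qquad K^*=\frac{d\kappa+r\Gamma^*}{h^2}. \tag{II.19}$$
Hence
$$h^2\big(\kappa K^*-\Gamma^{*2}\big)=d\kappa^2+r\Gamma^*\kappa-h^2\Gamma^{*2}. \tag{II.20}$$
The roots of this quadratic in $\kappa$ have nonpositive product, and the larger root is $\kappa_0\ge0$. Everything so far holds for all $\kappa\geq0$.

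For $\kappa>\kappa_0$ we obtain $\kappa K^*>\Gamma^{*2}$, and in particular $K^*>0$. By Lemma II.1, the triple $(\Gamma^*/K^*,\ \kappa-\Gamma^{*2}/K^*,\ K^*)$ is admissible and attains $\Psi^*$. It is the only maximizer, because $(P,\Gamma,K)$ determines the triple when $K>0$. Since $g=cd^2\kappa+K_Wur$, this triple is (II.18).

(b) The map $f$ is continuous. By (II.13) it is nondecreasing and concave, and $f(0)>0$ because $K_Z^*>0$. The concave function $f(K)-K$ is therefore positive on $[0,K^*)$ and negative on $(K^*,\infty)$. So the iterates move monotonically toward $K^*$ without crossing it, and they converge to this unique fixed point. Taking $m=M$ in (II.13) gives $K^*>F^2K^*$, so $|F|<1$.

From $K_1=0$ we have $K_t\uparrow K^*$. Hence $\mathbf EX_t^2\uparrow\kappa$ and $\Psi_t\to\Psi^*$, whatever the value of $s$. The strategy thus satisfies (I.1) and has rate $R(\kappa)$. Theorem II.1 gives the matching upper bound. $\blacksquare$

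**Remark II.1.** Since $R$ is continuous, Theorem II.1 also bounds the rate of any causal input that meets the power constraint only in the limit. Thus, for $\kappa>\kappa_0$, the supremum $C^\infty(\kappa,s)$ over time-invariant Gaussian inputs in [1, Problem I.1] also equals (II.17), for every $s$.

The next result shows that the threshold cannot be lowered. It suffices to consider $ac\ne1$, because $\kappa_0=0$ when $ac=1$.

**Theorem II.3.** *Let $|c|>1$, $a\neq c$ and $ac\ne1$. If $0\le\kappa<\kappa_0$, then $C^\infty(\kappa)<R(\kappa)$. If $\kappa=\kappa_0$, then $C^\infty(\kappa)=R(\kappa)$, but no admissible triple attains this value.*

*Proof.* Here $\Gamma^*\ne0$, so $\kappa_0>0$ and (II.20) is negative on $[0,\kappa_0)$. Suppose a sequence of admissible triples has $\Psi\to\Psi^*$. By (II.16), $(P,b)\to(\kappa,1/c)$, and therefore $(\Gamma,K)\to(\Gamma^*,K^*)$. Since $PK-\Gamma^2=K_ZK\ge0$, the quantity (II.20) is nonnegative. This forces $\kappa\ge\kappa_0$ and proves the first claim.

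Let $\kappa=\kappa_0$. At $(P,b)=(\kappa_0,1/c)$ we have $PK=\Gamma^2>0$. By Lemma II.1 the corresponding triple is not admissible, so $\Psi^*$ is not attained.

Keep $P=\kappa_0$ and differentiate in $b$ at $1/c$. Equation (II.16) gives $\Psi'=0$, and then (II.15) gives $\Gamma'=\Psi^*/(ch)$ and $K'=-2\Gamma'/h$. At this point $P=\Lambda\Gamma$ and $\Lambda+h\neq0$, so
$$(PK-\Gamma^2)'=-2\Gamma'\,\Gamma\,(\Lambda+h)/h\ne0.$$
Thus $PK>\Gamma^2$ for some $b$ arbitrarily close to $1/c$, and Lemma II.1 supplies admissible triples with $\Psi\to\Psi^*$. $\blacksquare$

### D. Nonfeedback Rates of IID and Correlated Channel Inputs

It remains to settle the assertion that feedback increases capacity. Let $C^{\rm iid}(\kappa)$ be the value of Problem I.1 restricted to $\Lambda=0$, that is, to IID Gaussian inputs. This is the nonfeedback benchmark used in [1].

**Theorem II.4.** *Let $|c|>1$, $a\ne c$ and $\kappa>0$.*

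*(a) $C^{\rm iid}(\kappa)<C^\infty(\kappa)$ if and only if $ac\ne1$.*

*(b) Let $N(\theta)=K_W|1-ae^{i\theta}|^2/|1-ce^{i\theta}|^2$. If $\kappa$ is so large that $\Psi^*/c^2>\max_\theta N(\theta)$, then some stationary Gaussian input of power $\kappa$, independent of the noise, has rate $R(\kappa)$.*

*Proof.* (a) If $ac=1$, then $\kappa_0=0$ and $\Lambda^*=0$, so the two values agree.

Suppose $ac\ne1$. For $(\Lambda,K_Z)=(0,\kappa)$, the map $f$ is concave, positive at $0$, and bounded (take $m=c/h$ in (II.13)). It therefore has a fixed point $\bar K>0$, and $f(K)<K$ for $K>\bar K$. Lowering $K_Z$ cannot increase $f$, so every admissible triple with $\Lambda=0$ has $K\le\bar K$. By (I.4), the triple $(0,\kappa,\bar K)$ attains $C^{\rm iid}(\kappa)$.

This triple has $P=\kappa$ and $\Gamma=0\ne\Gamma^*$, so $b\ne1/c$. It also has $PK>\Gamma^2$. Moving $b$ slightly toward $1/c$ preserves this inequality and strictly increases (II.16). Lemma II.1 then gives a better admissible triple.

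(b) Choose $X$ with spectral density $\Psi^*/c^2-N(\theta)$. This density is bounded away from zero, so we may write $X_t=X'_t+\xi_t$, where $\xi$ is nondegenerate white Gaussian noise and $X',\xi,W$ are independent. We have $|1-ce^{i\theta}|=|c|\,|1-e^{i\theta}/c|$ and
$$\frac{1-az}{1-z/c}=1+u\sum_{k\ge1}c^{-k}z^k.$$
By Parseval's identity the mean of $N$ is $q(a)K_W/c^2$, so $X$ has power $\kappa$.

For $t\ge2$ put
$$U_t=Y_t-cY_{t-1}=X_t-cX_{t-1}+W_t-aW_{t-1}.$$
This stationary Gaussian process has spectral density $\Psi^*|1-e^{i\theta}/c|^2$. It therefore has the law of $J_t-J_{t-1}/c$, with $J_t$ IID $N(0,\Psi^*)$. Conditioning on $J_1$ shows that $H(U_2^n)\ge\frac{n-1}2\log(2\pi e\Psi^*)$.

The vector $U_2^n$ depends on $(\xi_1,W_1)$ only through $c\xi_1+aW_1$. Conditioning on this variable, on $X'$, and on $(\xi_t,W_t)_{t\ge2}$ gives
$$H(Y^n|s)=H(U_2^n)+H(Y_1|U_2^n,s)\ge\frac{n-1}2\log(2\pi e\Psi^*)+H(\xi_1+W_1\mid c\xi_1+aW_1).$$
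The last term does not depend on $n$, and it is finite because $a\ne c$. Together with Theorem II.1, this shows that the rate is $R(\kappa)$. $\blacksquare$

## III. Conclusion

For ARMA$(a,c)$ noise with $|c|>1$, $a\ne c$ and a known initial state, the variance identity (II.11) bounds the rate of every causal input. The same identity turns the Riccati equation into the explicit formula (II.16). The capacity formula and the optimal strategy of [1] then follow from two linear equations whenever $\kappa>\kappa_0$. This threshold is sharp for Problem I.1 and replaces the one printed in [1]. The gain from feedback asserted there holds against IID Gaussian inputs when $\kappa>0$ and $ac\ne1$, but at high power it vanishes against correlated nonfeedback inputs.
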